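\documentclass[letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newcommand{\teq}{\mathit{TEQ}}
\newcommand{\dom}{\overline{D}}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A hand-checkable tournament of order 24 with two disjoint TEQ-retentive sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{BrSe13} gave a counterexample with $24$ alternatives to a conjecture of \citet{Schw90} on the tournament equilibrium set ($\teq$). Their example was found by computer and is verified by evaluating $\teq$ on its dominator sets. We give a more symmetric counterexample of the same order, with a short proof that uses the covering relation and never evaluates $\teq$.
\end{abstract}

\section{Introduction}

A \emph{tournament} $T=(A,\succ)$ consists of a finite nonempty set $A$ of alternatives and an asymmetric \emph{dominance relation} $\succ$ that compares any two distinct alternatives. For sets, $X\succ Y$ means that each member of $X$ dominates each member of $Y$. We identify a set $B\subseteq A$ with the subtournament $T|_B$ that it induces, and write $\dom_B(x)=\{v\in B\mid v\succ x\}$ for the \emph{dominators} of $x$ in $B$. The \emph{tournament equilibrium set} is defined by recursion on the order. A nonempty set $R\subseteq B$ is \emph{$\teq$-retentive} in $B$ if it contains $\teq(\dom_B(x))$ whenever $x\in R$ has a dominator in $B$, and $\teq(B)$ consists of the alternatives that lie in some inclusion-minimal set of this kind. Finally, for $w,y\in B$, we say that $w$ \emph{covers} $y$ in $B$ if $w$ dominates $y$ and every member of $B$ that $y$ dominates.

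\citet{Schw90}, who introduced $\teq$, conjectured that no tournament has more than one minimal $\teq$-retentive set. \citet{BCK13} refuted this by a probabilistic argument that requires about $10^{136}$ alternatives, whereas \citet{Yang16} confirmed the conjecture up to order $14$. An explicit counterexample is due to \citet{BrSe13}.

\begin{theorem}[Brandt and Seedig]
There is a tournament of order $24$ whose alternatives can be partitioned into two $\teq$-retentive sets that induce isomorphic subtournaments of order $12$.
\end{theorem}

Their construction joins two copies of a tournament of order $12$. \citet{BBSS18} explain the way of joining the copies in terms of local reversal symmetry, and report that the example came from an exhaustive computer search. Its verification rests on the values of $\teq$ on twelve subtournaments of order $11$ or $12$ for each copy, and the original note leaves these computations to the reader. The values are three-cycles, whose retentiveness can be tested with a criterion of \citet[Lemma~7]{Yang16}. One must then still exclude further minimal retentive sets in each of these subtournaments, for instance by the uniqueness theorems of \citet{Yang16} or \citet{DiTe26}.

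In this note, we prove the theorem without computing any value of $\teq$ and without any uniqueness theorem. We join two copies exactly as Brandt and Seedig do, but use another tournament of order $12$, which has an automorphism of order three. A covering argument then reduces the theorem to exhibiting a common dominator for each of ten sets of at most four alternatives.

\section{The Counterexample}

Let $X=X_1\cup X_2$, where $X_1=\{a_i,b_i\mid i\in\mathbb{Z}_3\}$ and $X_2=\{c_i,d_i\mid i\in\mathbb{Z}_3\}$ are called the \emph{halves} of $X$. Let $Y=Y_1\cup Y_2$ be a disjoint copy of $X$, and let $A=X\cup Y$. Between the copies, the tournament $T=(A,\succ)$ is given by
\[
X_1\succ Y_2\succ X_2\succ Y_1\succ X_1
\]
(see Figure~\ref{fig:structure}). Within $X$, and likewise within $Y$, it is given by
\[
\begin{array}{lclcl}
\dom_X(a_i)&=&\{a_{i+1},b_{i+1}\}&\cup&\{c_i,d_{i+1},d_{i+2}\},\\[2pt]
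\dom_X(b_i)&=&\{a_i,a_{i+1},b_{i+1}\}&\cup&\{c_i,c_{i+1},d_{i+1}\},\\[2pt]
\dom_X(c_i)&=&\{c_{i+2},d_{i+2}\}&\cup&\{a_{i+1},a_{i+2},b_{i+1}\},\\[2pt]
\dom_X(d_i)&=&\{c_i,c_{i+2},d_{i+2}\}&\cup&\{a_i,b_i,b_{i+1}\}.
\end{array}
\]
This is indeed a tournament. Each half is a three-cycle of pairs, the pairs being $a_i\succ b_i$ in $X_1$ and $c_i\succ d_i$ in $X_2$. Between the halves, dominance follows the cyclic pattern of letters $a\succ c\succ b\succ d\succ a$, except that $c_i\succ a_i\succ d_i$ and $d_{i+1}\succ b_i\succ c_{i+2}$. Note that every alternative has a dominator in the other half of its own copy.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[half/.style={draw,circle,minimum size=9mm},
  dom/.style={->,thick,shorten >=1mm,shorten <=1mm}]
\node[half] (X1) at (0,1.7) {$X_1$};
\node[half] (X2) at (0,0) {$X_2$};
\node[half] (Y1) at (3,1.7) {$Y_1$};
\node[half] (Y2) at (3,0) {$Y_2$};
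\draw[dom] (X1) -- (Y2);
\draw[dom] (Y2) -- (X2);
\draw[dom] (X2) -- (Y1);
\draw[dom] (Y1) -- (X1);
\end{tikzpicture}
\caption{Dominance between the two copies, following \citet{BrSe13}.}
\label{fig:structure}
\end{figure}

For two alternatives $z\succ x$ in the same half $H$ of $X$, let
\[
U(x,z)=\{v\in H\mid v\succ z\text{ and }v\succ x\}
\quad\text{and}\quad
M(x,z)=\{v\in X\mid z\succ v\succ x\}.
\]

\begin{lemma}\label{lem:pairs}
If $z\succ x$ lie in the same half of $X$, then some $w$ in the other half dominates all of $\{x,z\}\cup U(x,z)$ or all of $\{x,z\}\cup M(x,z)$.
\end{lemma}

\begin{proof}
Adding $1$ to all indices is an automorphism of $T|_X$ that preserves the halves, so we may assume that $x$ has index $0$. This leaves the following ten pairs, whose entries are read off from the dominator sets.
\[
\begin{array}[b]{cclc@{\qquad\qquad}cclc}
x&z&\text{set}&w & x&z&\text{set}&w\\ \hline
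a_0&a_1&U=\emptyset&d_2 & c_0&c_2&U=\emptyset&a_1\\
a_0&b_1&U=\{a_1\}&d_2 & c_0&d_2&M=\{a_1,b_1\}&a_2\\
b_0&a_1&U=\emptyset&c_1 & d_0&c_2&U=\emptyset&b_0\\
b_0&b_1&U=\{a_1\}&c_1 & d_0&d_2&U=\{c_2\}&b_0\\
b_0&a_0&M=\{c_1\}&c_0 & d_0&c_0&M=\{a_0,b_0\}&b_1
\end{array}
\qedhere
\]
\end{proof}

We need two standard facts about $\teq$ \citep[see][]{Schw90,LLL93}, and include their proofs for completeness.

\begin{lemma}\label{lem:teq}
Let $B$ be any tournament and let $y\in\teq(B)$.
\begin{enumerate}
\item[(a)] If $y$ has a dominator in $B$, then $y\in\teq(\dom_B(z))$ for some $z\in\teq(B)$.
\item[(b)] No alternative covers $y$ in $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R$ be a minimal $\teq$-retentive set containing $y$. The set $R\setminus\{y\}$ is nonempty, as it contains $\teq(\dom_B(y))$, and by minimality it is not $\teq$-retentive. So for some $z\in R\setminus\{y\}$, the set $\teq(\dom_B(z))$ is contained in $R$ but not in $R\setminus\{y\}$.

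(b) We use induction on $|B|$. Suppose that $w$ covers $y$ in $B$, and take $z$ as in (a). Since $y\succ z$, also $w\succ z$. Hence $w$ covers $y$ in the smaller tournament $\dom_B(z)$, contrary to the induction hypothesis.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $x\in X$, let $H$ be the half of $X$ containing $x$, and let $H'$ be the other half. The dominators of $x$ in $Y$ form a half $K$ of $Y$, and
\begin{equation}\label{eq:halves}
H'\succ K\succ H.
\end{equation}
Put $B=\dom_A(x)=\dom_X(x)\cup K$, and fix a dominator $u\in H'$ of $x$. We have to show that $\teq(B)\subseteq X$.

Suppose instead that $y\in\teq(B)\cap K$. Since $u\succ y$, Lemma~\ref{lem:teq}(a) gives $z\in\teq(B)$ with $y\in\teq(C)$, where $C=\dom_B(z)$. By Lemma~\ref{lem:teq}(b), $z$ is not covered in $B$ and $y$ is not covered in $C$. By \eqref{eq:halves}, every member of $H'$ dominates $K$, while the members of $C$ that $y$ dominates lie in $K\cup(H\cap C)$. As $y$ is not covered in $C$, it follows that
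\begin{equation}\label{eq:uncovered}
\text{no member of $H'\cap C$ dominates all of $H\cap C$.}
\end{equation}

We have $z\notin H'$ because $y\succ z$. If $z\in K$, then $u\in H'\cap C$ and $H\cap C=\emptyset$, contradicting \eqref{eq:uncovered}. Thus $z\in H$, and $H\cap C=U(x,z)$. Take $w\in H'$ as in Lemma~\ref{lem:pairs}. It dominates $x$ and $z$, so it lies in $C$. By \eqref{eq:uncovered}, it does not dominate all of $U(x,z)$, and therefore it dominates all of $M(x,z)$. Since every member of $K$ dominates $z$, the members of $B$ that $z$ dominates are exactly those of $M(x,z)$. Hence $w$ covers $z$ in $B$, a contradiction.

This shows that $X$ is $\teq$-retentive in $T$. The only information used about dominance between the copies is the description of $K$ and \eqref{eq:halves}, both of which remain true when $X$ and $Y$ are exchanged. So $Y$ is $\teq$-retentive too.
\end{proof}

As in the example of \citet{BrSe13}, $\teq$ treats the two copies alike: if $x'\in Y$ is the copy of $x\in X$, then $\teq(\dom_A(x'))$ is the copy of $\teq(\dom_A(x))$. Indeed, the map $a_i\mapsto c_{-i}$, $b_i\mapsto d_{-i}$ shows that all four halves are isomorphic. By \eqref{eq:halves}, the copying map from $\dom_X(x)$ to $\dom_Y(x')$ therefore extends to an isomorphism from $\dom_A(x)$ to $\dom_A(x')$.

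\end{document}
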